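# WHY ALIGNED EFFORT IMPROVES DECISIONS: A FIRST-CROSSING PROOF OF THE SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strategic responses to a predictor can raise or lower the regret of the decisions it feeds. Anonymous (2026) identifies the smallest share of beneficial effort above which regret is guaranteed to fall. That proof differentiates the oracle value using Danskin's theorem, treats oracle ties separately, and integrates using Lebesgue's fundamental theorem of calculus. We prove the theorem at full strength without any of these steps. The argument selects one point on the response path by a first-crossing rule, freezes one oracle decision there, and takes a backward difference quotient. It is self-contained and takes about a page, including sharpness. At a tie, the causal bounds need hold for only one oracle minimizer. We also show that the threshold remains sharp when the two causal channels are bounded separately.

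## 1 INTRODUCTION

Decision-focused learning judges a predictor by the decisions made from its output (Donti et al., 2017; Elmachtoub & Grigas, 2022). Once people respond to the predictor, their effort can change both what it observes and what each decision costs.

Consider a lender. Some borrower effort goes into repayment and some into making an application look better. Suppose each unit of the first kind lowers the lender's regret by at least $\kappa_{\mathcal D}$, and each unit of the second raises it by at most $\kappa_{\mathcal U}$. The main theorem of Anonymous (2026), which we call *the source*, guarantees improvement when the beneficial share of effort exceeds

$$\beta_{\rm crit}=\frac{\kappa_{\mathcal U}}{\kappa_{\mathcal D}+\kappa_{\mathcal U}},$$

and shows that no smaller threshold works. This is its Theorem 4.4, stated in detail as Theorem B.9. Its Proposition 4.3 derives the two slopes from causal primitives.

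The analytic difficulty is that regret contains an optimal value, which has kinks, and that the slope bounds hold only almost everywhere. The source computes the forward derivative of regret and integrates it. We look backward instead. Freezing the current oracle decision gives a lower bound on regret that is exact at the current point, and hence an upper bound on backward differences. A first-crossing argument supplies a point, outside the exceptional set, at which all backward differences are large. Comparing the two proves the bound.

**Contributions.**

- **An elementary proof.** One argument gives the threshold from either the slope hypothesis or the causal primitives. It uses no integral, no envelope theorem, and no case distinction at ties.
- **A weaker requirement at ties.** One oracle minimizer satisfying the bounds suffices. The source requires them for all minimizers.
- **Sharpness for the primitives.** Separate bounds on the two channels do not permit a lower threshold.

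Section 2 credits the ingredients, and Sections 3–4 give the model and statements. Section 5 compares the proofs. Appendix A contains the entire proof of the main theorem, and Appendix B proves two supplements.

## 2 RELATED WORK

**Strategic effort and downstream decisions.** Kleinberg & Raghavan (2020) study which efforts a rule induces, and Miller et al. (2020) connect improvement to causal modeling. Efthymiou et al. (2025) introduce $\beta$-desirable effort, measured in Euclidean norm. Handina et al. (2026) study decision-focused learning in games with an exogenous state. The model, threshold, and two-channel decomposition used here belong to the source, and our linear counterexample is a normalization of its construction. We know of no other proof of its theorem.

**Frozen optimizers and level crossings.** Comparing a value function with the objective at a fixed optimizer is the standard device behind envelope theorems (Danskin, 1967; Milgrom & Segal, 2002). Catalán (2026) uses it, with optimal recourse duals, to bracket cost differences under feedback. The crossing argument is the one behind Zygmund's monotonicity lemma, combined with Luzin's property that absolutely continuous functions preserve null sets (see Saks, 1937). Neither device is new, and we prove what we need from each. Our contribution is to combine them so that the derivative of regret never has to be computed.

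## 3 PROBLEM SETUP: REGRET ALONG A RESPONSE PATH

**Running example: one borrower, one loan.** A lender approves ($z=1$) or declines ($z=0$), and approval has net cost $C(a)$ after effort $a$. A rule that always approves has regret $\max\{C(a),0\}$, which has a kink where the loan breaks even. Freezing the oracle selects one of the two branches, $C(a)$ or $0$.

Fix a predictor $f_\theta$, an environment, and a deployment unit. An action $x\in\mathbb R_+^p$ produces features $X(x)$ and true costs $C(x)\in\mathbb R^q$. Decisions lie in a nonempty compact set $\mathcal S\subset\mathbb R^q$. The implemented decision is

$$z_\theta(x)=z_\tau(f_\theta(X(x))),\qquad z_\tau(\widehat c)\in\arg\min_{z\in\mathcal S}\{\widehat c^\top z+\tau\Omega(z)\}.$$

Define the regret against a fixed decision $z$, and the regret itself, by

$$\rho_z(x)=C(x)^\top\{z_\theta(x)-z\},\qquad r(x)=\max_{z\in\mathcal S}\rho_z(x).$$

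The maximum is attained on the oracle set $Z^*(x)=\arg\min_{z\in\mathcal S}C(x)^\top z$. Wherever $C$ and $z_\theta$ are differentiable, the product rule gives

$$\partial_m\rho_z=\underbrace{(z_\theta-z)^\top\partial_mC}_{\text{true-state channel}}+\underbrace{C^\top\partial_mz_\theta}_{\text{prediction-decision channel}}.\tag{1}$$

When $X,f_\theta,z_\tau$ are differentiable, as in the source, $\partial_mz_\theta=Dz_\tau\,Df_\theta\,\partial_mX$.

Nonempty sets $\mathcal D$ and $\mathcal U$ split the coordinates into beneficial and undesirable ones. Let $E_{\mathcal D}(a)$ and $E_{\mathcal U}(a)$ be the corresponding coordinate sums, and put $E=E_{\mathcal D}+E_{\mathcal U}$. For $\beta\in[0,1]$, a response is *$\beta$-desirable* if $h_\beta(a):=E_{\mathcal D}(a)-\beta E(a)\ge0$. Given $\kappa_{\mathcal D}>0$ and $\kappa_{\mathcal U}\ge0$, write

$$\Lambda(a)=\kappa_{\mathcal U}E_{\mathcal U}(a)-\kappa_{\mathcal D}E_{\mathcal D}(a),\qquad m(\beta)=\kappa_{\mathcal D}\beta-\kappa_{\mathcal U}(1-\beta).$$

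We consider two hypotheses on a response $a\ge0$.

**Condition E (Envelope).** For almost every $t\in[0,1]$, $\frac{d}{dt}r(ta)\le\Lambda(a)$.

**Condition P (Primitive bounds).** There are nonnegative constants $\gamma_{\mathcal D},\gamma_{\mathcal U},\delta_{\mathcal D},\delta_{\mathcal U}$, with $\kappa_{\mathcal D}=\gamma_{\mathcal D}-\delta_{\mathcal D}$ and $\kappa_{\mathcal U}=\gamma_{\mathcal U}+\delta_{\mathcal U}$, such that for almost every $t\in[0,1]$:

- $C$ and $z_\theta$ are differentiable at $ta$;
- for some $z\in Z^*(ta)$, the true-state channel at $ta$ is at most $-\gamma_{\mathcal D}$ on $\mathcal D$ and at most $\gamma_{\mathcal U}$ on $\mathcal U$;
- the prediction-decision channel at $ta$ has absolute value at most $\delta_{\mathcal D}$ on $\mathcal D$ and at most $\delta_{\mathcal U}$ on $\mathcal U$.

As in the source, an instance comes with a set of *certified responses*, on which the hypotheses are imposed.

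## 4 FIRST-CROSSING CERTIFICATES

Theorem 4.1 is the main result. Propositions 4.2 and 4.3 are supplements and play no part in its proof.

### 4.1 The sharp decision threshold

**Theorem 4.1 (Sharp alignment threshold).**

*(i) Let $a\ge0$ be $\beta$-desirable, let $t\mapsto r(ta)$ be absolutely continuous on $[0,1]$, and assume either Condition E or Condition P. Then*

$$r(a)-r(0)\le-m(\beta)E(a).$$

*In particular, $r(a)<r(0)$ whenever $a\ne0$ and $\beta>\beta_{\rm crit}$.*

*(ii) There is an instance whose regret is affine on its convex set of certified responses, all of which satisfy Condition E, with the following property. For every $\beta\in[0,\beta_{\rm crit}]$ and every $e_0>0$, some certified response has total effort $e_0$, beneficial share exactly $\beta$, and $r(a)-r(0)=-m(\beta)e_0\ge0$.*

Under Condition E, this is the source's Theorem 4.4, with the stronger sharpness clause of its Theorem B.9. Under Condition P, it contains the combination of that theorem with the source's Proposition 4.3, ties included. The bound depends only on the stated constants, so it is uniform over all environments and units that share them. Any certified lower bound on the beneficial share, such as the source's $\beta_{\rm cert}$, may serve as $\beta$.

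### 4.2 Separate channel bounds do not lower the threshold

The linear counterexample places the whole effect in the true-state channel. It therefore violates the prescribed channel bounds when $\delta_{\mathcal D}$ or $\delta_{\mathcal U}$ is positive. A different example covers those cases.

**Proposition 4.2 (Primitive sharpness).** *Fix $\gamma_{\mathcal D}>\delta_{\mathcal D}\ge0$ and $\gamma_{\mathcal U},\delta_{\mathcal U}\ge0$. For every nonzero $a\ge0$ with beneficial share $\beta_{\rm crit}$, there is an instance satisfying Condition P with these constants in which $t\mapsto r(ta)$ is constant.*

This response is $\beta$-desirable for every $\beta\le\beta_{\rm crit}$, so none of those shares guarantees strict improvement.

### 4.3 Derivative formulas

The source also states formulas for the derivative of regret. We recover them for completeness.

**Proposition 4.3 (Regret derivatives).** *If $C$ and $z_\theta$ are differentiable at $x$, the one-sided derivative of $r$ in direction $d$ is $\max_{z\in Z^*(x)}\nabla\rho_z(x)^\top d$. If $Z^*(x)=\{z\}$, then $\partial_mr(x)$ is given by (1). Along an absolutely continuous regret path, Condition P implies Condition E.*

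## 5 DISCUSSION

Table 1 lists what each proof needs to pass from the primitives to the threshold.

**Table 1: Dependencies of the two proofs.**

| Step | Source | This proof |
|---|---|---|
| Moving oracle | Danskin's theorem | The inequality $r\ge\rho_z$ |
| Oracle ties | Directional Danskin theorem and subadditivity of the maximum | No separate step |
| From local to global | Fundamental theorem of calculus for the Lebesgue integral | One first crossing, proved from the definition of absolute continuity |
| Sharpness | An instance for each effort level | One instance for all levels |

The simplification lies in the complete argument. If Lebesgue's theorem is taken for granted, the source's deduction from Condition E already takes only a few lines, and we do not claim to shorten those lines. That citation, however, carries all the analysis. In the running example, take $\kappa_{\mathcal U}=\beta=0$, let $a$ be the unit vector of a coordinate $k\in\mathcal U$, and set $C(x)=u(x_k)-\min_{[0,1]}u$. The theorem then says that every absolutely continuous $u$ with $u'\le0$ almost everywhere satisfies $u(1)\le u(0)$. Any proof must establish or import this fact. Lemma A.1 supplies it in two short paragraphs.

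We do not revisit the source's nonidentification, equilibrium, robustness, or statistical results.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It relies on no experiments. All proofs appear below and have not been machine-checked.

## A PROOF OF THE MAIN THEOREM

Recall that $g$ is *absolutely continuous* if for every $\varepsilon>0$ there is $\delta>0$ such that $\sum_i|g(q_i)-g(p_i)|<\varepsilon$ for every finite family of nonoverlapping intervals $[p_i,q_i]$ of total length below $\delta$.

### A.1 First Crossings

**Lemma A.1 (A steep point outside a null set).** *Let $u$ be absolutely continuous on $[0,1]$, let $N\subset[0,1]$ be a null set, and let $\lambda<u(1)-u(0)$. Then some $t\in(0,1)\setminus N$ satisfies*

$$\frac{u(t)-u(s)}{t-s}>\lambda\qquad\text{for all }s\in[0,t).$$

*Proof.* Put $g(t)=u(t)-\lambda t$, so that $g(1)>g(0)$. By continuity, each level $y\in(g(0),g(1))$ is reached at a first time $t_y\in(0,1)$, and $g(s)<g(t_y)$ for all $s<t_y$. This is the required inequality. It remains to find a level with $t_y\notin N$.

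Fix $0<\varepsilon<g(1)-g(0)$ and take $\delta$ from the absolute continuity of $g$. Cover $N\cap(0,1)$ by countably many disjoint open intervals $I_i\subset(0,1)$ of total length below $\delta$. Apply absolute continuity to the intervals joining a minimizer and a maximizer of $g$ on each $\overline{I_i}$. Every finite sum of the lengths of the intervals $g(\overline{I_i})$ is then below $\varepsilon$, so their total length is at most $\varepsilon$. They therefore miss some $y\in(g(0),g(1))$, and for this level $t_y\notin N$. ∎

### A.2 From One Point to the Threshold

*Proof of Theorem 4.1.* Substituting $E_{\mathcal U}=E-E_{\mathcal D}$ in the definition of $\Lambda$ gives

$$\Lambda(a)=-m(\beta)E(a)-(\kappa_{\mathcal D}+\kappa_{\mathcal U})h_\beta(a).\tag{2}$$

(i) Fix any $\lambda<r(a)-r(0)$. Apply Lemma A.1 to $u(t)=r(ta)$, with $N$ the null set where the assumed condition fails, and let $t$ be the resulting point.

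Under Condition E, letting $s\uparrow t$ gives $\lambda\le u'(t)\le\Lambda(a)$.

Under Condition P, take the minimizer $z\in Z^*(ta)$ that it provides. Since $r\ge\rho_z$, with equality at $ta$,

$$\frac{r(ta)-r(sa)}{t-s}\le\frac{\rho_z(ta)-\rho_z(sa)}{t-s}\ \xrightarrow[s\uparrow t]{}\ \sum_m a_m\,\partial_m\rho_z(ta)\le\Lambda(a).\tag{3}$$

The last inequality uses $a\ge0$ and (1), which bounds $\partial_m\rho_z(ta)$ above by $-\kappa_{\mathcal D}$ on $\mathcal D$ and by $\kappa_{\mathcal U}$ on $\mathcal U$. The left side of (3) exceeds $\lambda$, so again $\lambda\le\Lambda(a)$.

As $\lambda$ was arbitrary, $r(a)-r(0)\le\Lambda(a)$. By (2) and $h_\beta(a)\ge0$, this is at most $-m(\beta)E(a)$. Strict improvement follows from $m(\beta)=(\kappa_{\mathcal D}+\kappa_{\mathcal U})(\beta-\beta_{\rm crit})$.

(ii) Take $\mathcal S=\{0,1\}$, $\tau=0$, $f_\theta\equiv-1$, and $C=1+\Lambda$. Then $z_\theta\equiv1$ and $r=\max\{1+\Lambda,0\}$. Certify the convex set $\{a\ge0:\Lambda(a)\ge-1\}$, which contains $0$. On this set $r(ta)=1+t\Lambda(a)$, so Condition E holds with equality.

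Given $\beta\le\beta_{\rm crit}$ and $e_0>0$, put effort $\beta e_0$ on one coordinate of $\mathcal D$ and $(1-\beta)e_0$ on one coordinate of $\mathcal U$. Then $h_\beta(a)=0$, and (2) gives $\Lambda(a)=-m(\beta)e_0\ge0$. Hence $a$ is certified and has the stated regret change. ∎

## B PROOFS OF SUPPLEMENTARY RESULTS

### B.1 Primitive Sharpness

*Proof of Proposition 4.2.* Define $v,w\in\mathbb R^p$ by

$$(v_m,w_m)=\begin{cases}(-\gamma_{\mathcal D},\delta_{\mathcal D}),&m\in\mathcal D,\\(\gamma_{\mathcal U},\delta_{\mathcal U}),&m\in\mathcal U.\end{cases}$$

Then $\Lambda(x)=(v+w)^\top x$, and $\Lambda(a)=0$ by (2). Choose $M>e^{w^\top a}$ and set

$$\mathcal S=[0,M],\quad \tau=1,\quad \Omega(z)=\tfrac12z^2,\quad X(x)=x,\quad f_\theta(x)=-e^{w^\top x},\quad C(x)=e^{v^\top x}.$$

Near the segment from $0$ to $a$, the decision is interior and equals $z_\theta(x)=e^{w^\top x}$. Since $C>0$, the unique oracle decision is $0$. Thus $r=e^{\Lambda}$ there, and the two channels in (1) are $v_mr$ and $w_mr$. On the segment, $r=1$. Regret is therefore constant along it, and every bound in Condition P holds with equality. ∎

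### B.2 Regret Derivatives

*Proof of Proposition 4.3.* The first claim follows from Danskin's classical argument, which we include. For $h>0$, put $x_h=x+hd$, and choose $z\in Z^*(x)$ and $z_h\in Z^*(x_h)$. Since $r=\max_{w\in\mathcal S}\rho_w$,

$$\rho_z(x_h)-\rho_z(x)\le r(x_h)-r(x)\le\rho_{z_h}(x_h)-\rho_{z_h}(x).$$

Because $\rho_w=C^\top z_\theta-C^\top w$ and $\mathcal S$ is bounded,

$$\rho_w(x_h)-\rho_w(x)=h\nabla\rho_w(x)^\top d+o(h)$$

uniformly in $w\in\mathcal S$. The gradient $\nabla\rho_w(x)$ is continuous in $w$. The $z_h$ lie in the compact set $\mathcal S$, and continuity of $C$ at $x$ puts all their cluster points as $h\downarrow0$ in $Z^*(x)$. Dividing by $h$, letting $h\downarrow0$, and maximizing over $z$ proves the directional formula. If the oracle is unique, applying it in both directions along coordinate $m$ gives $\partial_mr(x)=\partial_m\rho_z(x)$.

For the last claim we use Lebesgue's theorem that an absolutely continuous function is differentiable almost everywhere (Saks, 1937). This is its only use in our proofs. At each $t\in(0,1)$ where the path derivative exists and the bounds of Condition P hold, (3) gives $\frac{d}{dt}r(ta)\le\Lambda(a)$. ∎
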